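# Curvature Without a Mean: Universal Hessian Tails in Deep Post-Norm Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hessian of one post-norm Transformer block is known in closed form. We ask how the Hessian of a randomly initialized stack of such blocks is distributed. At any fixed width, we prove that the gradient and Hessian with respect to all weights converge in law as the depth grows. The limiting gradient norm has a tail of order $t^{-1}$, and both extreme Hessian eigenvalues have tails of order $t^{-1/2}$. These exponents do not depend on the width, the initialization variances or the sequence length. We also compute the three leading constants, up to one common factor that does not involve the loss. As a result, the median curvature stays bounded in depth while its mean grows exponentially. The exponents come from an exact conservation law for lengths, and the constants from a Cauchy law for the curvature of LayerNorm.

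## 1 Introduction

Post-norm Transformers [1] are sensitive to the learning rate at the start of training [2]. The Hessian at initialization is a basic measure of this sensitivity: gradient descent on the local quadratic model is unstable when the step size exceeds $2/\lambda_{\max}$.

Petrov, Kiselev, Meshkov and Grabovoy [3] computed the Hessian of a complete post-norm block with a ReLU feed-forward network (FFN). They bounded it through the weight norms and the smallest variance entering LayerNorm. At initialization these quantities are random, and in a stack their effects multiply. This raises a question that norm bounds do not answer: *how likely is a deep post-norm Transformer to start at a point of very large curvature?*

We answer it for the block of [3], at finite width and with no rescaling of the residual branches. The probability that $\lambda_{\max}$ exceeds $t$ decays like $t^{-1/2}$. Changing the initialization variances changes the constant in front, but never the exponent.

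Our contributions are the following.

1. **An exact conservation law.** On one token, the random stack preserves expected lengths, areas and higher volumes, at every depth and for all variances (Theorem 2).

2. **A Cauchy law for normalization curvature.** Along a direction, the curvature added by all the LayerNorms reduces to one scalar. Its length-weighted law tends to the standard Cauchy law (Theorem 3).

3. **An infinite-depth Hessian.** For every finite batch, the full gradient and Hessian converge in law at an exponential rate (Theorem 5).

4. **Exact tails.** We find the tail asymptotics of the gradient norm and of both extreme eigenvalues, and show that a large Hessian is asymptotically of rank one (Theorem 6).

## 2 Related Work

**Transformer curvature.** Ormaniec et al. [4] derived the Hessian of self-attention, and [3] extended the calculation to the whole block. Bounds on LayerNorm Jacobians in post-norm stacks appear in [5, 6]. These formulas and bounds do not determine the distribution of the curvature of a deep stack.

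**Deep random networks.** Doshi et al. [7] showed that LayerNorm with residual connections can be critical for every initialization at infinite width. Log-normal limits, with depth and width growing together, were obtained in [8, 9]. We borrow from Hanin and Nica [8] the sign symmetry that decouples ReLU gates. The closest precursor of Theorem 2 is due to Hanin, Jeong and Rolnick [10]. They proved that plain ReLU networks approximately preserve expected length at He initialization, and they named curvature as a direction for future work.

**Token collapse.** Rank collapse and its effect on gradients are studied in [11, 12]. Continuous-depth limits of random Transformers and their clustering are studied in [13, 14, 15]. We need a quantitative finite-width version of collapse as an intermediate step. Its proof follows the familiar scheme of local contraction plus reachability [16].

**Heavy tails and our extension.** The theory of Kesten [17] and Goldie [18] has been used to explain heavy tails of SGD iterates [19, 20], where the exponent varies with the hyperparameters. Here the randomness is in the initialization, and the exponent is fixed by the projective action of random matrices, a classical object [21]. To our knowledge, neither the limit of the Hessian nor its tails have been obtained before.

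## 3 Preliminaries and General Notation

**Architecture.** As in [3], a block maps $\mathbf X$ to $\mathbf Z$ by
$$
\mathbf Y=\mathrm{LayerNorm}\big(\mathbf X+\mathbf A(\mathbf X)\mathbf X\mathbf W_V\big),\qquad 
\mathbf Z=\mathrm{LayerNorm}\big(\mathbf Y+\mathrm{ReLU}(\mathbf Y\mathbf W_1)\mathbf W_2\big),
$$
where $\mathbf A(\mathbf X)=\mathrm{softmax}(\mathbf X\mathbf W_Q\mathbf W_K^\top\mathbf X^\top/\sqrt{d_K})$. LayerNorm has unit gain, zero bias and no stabilizing constant. The model width is $d$, the FFN width is $d_{ff}$, and we stack $N$ blocks.

**Assumption 1.** Throughout the paper:

- $d\ge3$ and $d_{ff}\ge d$.
- All weights are independent centered Gaussians. Each of the five matrix types has an arbitrary positive variance, the same in every block.
- The input is a finite batch of sequences with $T$ tokens in total, each of mean zero and variance one. Attention acts within each sequence and is either unmasked or causal.
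- The loss $\mathcal L$ is a $C^3$ function of the output.

**Spherical coordinates.** Put $n=d-1$. Let $\mathbb S$ be the unit sphere of $\mathbb R^n$, and write $\nu(a)=a/|a|$ and $P_x=I-xx^\top$. Let the columns of $\mathbf U$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^d$. A normalized token is $\sqrt d\,\mathbf Ux$ with $x\in\mathbb S$. The block depends on its weights only through
$$
\theta=(Q,K,V,W_1,W_2)=(\mathbf W_Q^\top\mathbf U,\ \mathbf W_K^\top\mathbf U,\ \mathbf U^\top\mathbf W_V^\top\mathbf U,\ \mathbf W_1^\top\mathbf U,\ \mathbf U^\top\mathbf W_2^\top).
$$
The entries of $\theta$ are orthonormal coordinates on a subspace of the weights. They are therefore independent Gaussians, and passing to them preserves the gradient norm and all nonzero Hessian eigenvalues. For $X=(x_1,\dots,x_T)\in\mathbb S^T$, the block becomes
$$
\tilde y_i=x_i+V\sum_j a_{ij}x_j,\quad y_i=\nu(\tilde y_i),\quad \tilde z_i=y_i+W_2\,\mathrm{ReLU}(W_1y_i),\quad F(X;\theta)_i=\nu(\tilde z_i).
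$$
Here $a_{i\cdot}$ is the softmax of $d\langle Qx_i,Kx_j\rangle/\sqrt{d_K}$ over the visible positions $j$. We extend $F$ and $\mathcal L$ to nonzero tokens by first applying $\nu$ to each token.

**Derivatives.** Set $X_k=F(X_{k-1};\theta_k)$ and $J_{k,j}=\partial X_k/\partial X_j$. When $T=1$, we write $x_k$ for $X_k$. Let $g_N$ and $H_N$ be the gradient and Hessian of $\mathcal L(X_N)$ in $(\theta_1,\dots,\theta_N)$. They exist almost surely by Lemma 10. To compare depths, we align the networks at the output and pad with zeros, so that all Hessians act on one $\ell^2$ space.

We write $\|\cdot\|$ for operator norms and $s_1\ge s_2\ge\dots$ for singular values. The constants $C<\infty$, $c>0$ and $\rho<1$ may change between lines. They never depend on the depth or on the values of the input tokens.

**Isotropy.** For $O\in O(n)$, the map $\theta\mapsto O\cdot\theta=(QO^\top,KO^\top,OVO^\top,W_1O^\top,OW_2)$ is an isometry that preserves the law of $\theta$, and
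$$
F(OX;O\cdot\theta)=OF(X;\theta).\tag{1}
$$
For $T=1$, consider an $O(n)$-invariant function of the current point, some orthonormal tangent vectors chosen from the past, and the future weights. By (1), it is independent of the past, and its law does not depend on the point or the vectors.

**The loss along great circles.** Put $\Delta(X)=\max_i|x_i-x_1|$, and call $X$ *collapsed* if $\Delta(X)=0$. A collapsed input stays collapsed for all weights. It behaves as a single token with loss $\ell(z)=\mathcal L(z,\dots,z)$. For a uniformly random orthonormal pair $(z,u)$ in $\mathbb R^n$, define
$$
h_j=\frac{d^j}{d\tau^j}\,\ell(z\cos\tau+u\sin\tau)\Big|_{\tau=0},\qquad j=1,2.\tag{2}
$$
Square roots are principal, with $\sqrt{-a}=\mathrm i\sqrt a$ for $a>0$.

## 4 Transformer-Stack Decomposition

We isolate the role of each component and then assemble the stack. The proofs are in Appendix B.

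### 4.1 Feed-Forward Network

For one token, let $D=\mathrm{diag}(\mathbf 1\{W_1y>0\})$ and $M=(I+W_2DW_1)(I+V)$. The gates depend on the input, but the law of $M$ does not.

**Lemma 1 (Gate decoupling).** *Let $T=1$ and fix $x_0$. Almost surely, the stack agrees near $x_0$ with $x\mapsto\nu(\Pi x)$, where $\Pi=M_N\cdots M_1$ is invertible. The law of $\Pi$ does not depend on $x_0$ and is invariant under $\Pi\mapsto O\Pi O^\top$ for $O\in O(n)$.*

### 4.2 LayerNorm

A map $x\mapsto\nu(\Pi x)$ sends great circles onto great circles. Any stretching along a circle must therefore be offset elsewhere on it.

**Theorem 2 (Conservation of volume).** *Let $T=1$. For all $N\ge1$, all $1\le j\le n-1$ and all orthonormal $v_1,\dots,v_j\perp x_0$,*
$$
\mathbb E\,|J_{N,0}v_1\wedge\dots\wedge J_{N,0}v_j|=1 .
$$

The case $j=1$ will fix the tail exponents. The case $j=2$ will show that large derivatives have only one large direction.

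**Theorem 3 (Cauchy law of normalization curvature).** *Let $\varphi_r(x)$ be the loss $\ell$ after $r$ single-token blocks. Let $(x,v)$ be a uniform orthonormal pair independent of the weights, and put $\alpha=|J_{r,0}v|$. Then*
$$
\varphi_r''(x)[v,v]=\alpha^2\,(h_2-2\chi h_1),
$$
*where $\chi$ does not involve the loss, and $(h_1,h_2)$ has the law (2) and is independent of $(\alpha,\chi)$. As $r\to\infty$, the law of $\chi$ under $\alpha\,d\mathbb P$ tends to the standard Cauchy law, and*
$$
\mathbb E\sqrt{\varphi_r''(x)[v,v]}\ \longrightarrow\ \mathbb E\sqrt{h_2+2\mathrm i|h_1|}.\tag{3}
$$

### 4.3 Self-Attention

Attention couples the tokens, so the two previous theorems do not apply directly to a batch. However, a deep stack forgets its input, whatever the scale of the logits.

**Theorem 4 (Forgetting).** *There is $p\in(0,1/2]$ such that, for all $X_0\in\mathbb S^T$ and all $N$,*
$$
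\mathbb E\,\Delta(X_N)^{1/2}\le C\rho^N,\qquad \mathbb E\,\|J_{N,0}\|^p\le C\rho^N .
$$

### 4.4 Full Transformer Stack

By (1), the uniform law on $\mathbb S$ is invariant for the single-token chain. Let $(x_k,\theta_k)_{k\in\mathbb Z}$ be its stationary version. Let $B_k$ and $\Xi_k$ be the first and second derivatives of $x_k$ in $(\theta_i)_{i\le k}$, defined blockwise by the chain rule. Put
$$
g_\infty=B_0^\top\nabla\ell(x_0),\qquad H_\infty=\ell''(x_0)[B_0\,\cdot\,,B_0\,\cdot\,]+\ell'(x_0)\,\Xi_0 .\tag{4}
$$

**Theorem 5 (Infinite-depth Hessian).** *Almost surely, $g_\infty\in\ell^2$ and $H_\infty$ is a compact self-adjoint operator. There is $c_0>0$ such that, for every input and every $N$, some coupling satisfies*
$$
\mathbb P\big(|g_N-g_\infty|+\|H_N-H_\infty\|>e^{-c_0N}\big)\le Ce^{-c_0N}.
$$

The limit depends on the data and the loss only through $\ell$. Its query and key rows vanish, in line with the first-order effect found in [11]. We can now state the main result.

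**Theorem 6 (Universal tails).** *There is $\kappa\in(0,\infty)$, depending only on $d$, $d_{ff}$ and the variances of $\mathbf W_V,\mathbf W_1,\mathbf W_2$, such that as $t\to\infty$,*
$$
\begin{aligned}
t\;\mathbb P\big(|g_\infty|>t\big)&\to\kappa\,\mathbb E|h_1|,\\
\sqrt t\;\mathbb P\big(\lambda_{\max}(H_\infty)>t\big)&\to\kappa\,\mathbb E\,\mathrm{Re}\sqrt{h_2+2\mathrm i|h_1|},\\
\sqrt t\;\mathbb P\big(\lambda_{\min}(H_\infty)<-t\big)&\to\kappa\,\mathbb E\,\mathrm{Im}\sqrt{h_2+2\mathrm i|h_1|},\\
\sqrt t\;\mathbb P\big(s_2(H_\infty)>t\big)&\to0 .
\end{aligned}
$$
*The first three limits are positive whenever $\ell$ is not constant.*

**Corollary 7 (Finite depth).** *The same limits hold for $(g_N,H_N)$ along any sequence $t=t_N\to\infty$ with $t_N\le e^{c_0N/2}$. The sequence $\|H_N\|$ is tight. If $\ell$ is not constant, then $\mathbb E\|H_N\|\ge c\,e^{c_0N/4}$ for large $N$.*

**Connection to the step size.** For nonconstant $\ell$, the probability that a step size $\eta$ exceeds $2/\lambda_{\max}(H_\infty)$ is asymptotically a positive multiple of $\sqrt\eta$. For small $\eta$, making this event ten times rarer requires a step a hundred times smaller.

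**The role of small variances.** At fixed depth, Lemma 10 and the chain rule give $\mathbb E\|H_N\|^q<\infty$ for all $q<(d-1)/2$. The exponent $1/2$ therefore arises from accumulation over many blocks. It does not come from one nearly vanishing LayerNorm variance.

## 5 Closed-Form Examples

We report no numerical experiments. Two cases can be evaluated by hand.

**A check of the conservation law.** As the value variance tends to infinity, the attention sublayer on one token becomes $x\mapsto\nu(Gx)$ with $G$ standard Gaussian. Its stretch factor is $R_{n-1}/R_n$, for independent chi variables with the indicated degrees of freedom. In agreement with Theorem 2,
$$
\mathbb E R_{n-1}\cdot\mathbb E R_n^{-1}=\frac{\sqrt2\,\Gamma(\frac n2)}{\Gamma(\frac{n-1}2)}\cdot\frac{\Gamma(\frac{n-1}2)}{\sqrt2\,\Gamma(\frac n2)}=1 .
$$

**Squared loss.** The output rows have fixed norm, so $\ell(z)=\mathrm{const}+\langle b,z\rangle$ on $\mathbb S$. Then $h_1=\langle b,u\rangle$ and $h_2=-\langle b,z\rangle$. The symmetry $(z,u)\mapsto(-z,u)$ exchanges the real and imaginary parts in Theorem 6. For $b\ne0$, large negative curvature is thus asymptotically as likely as large positive curvature. The Gauss–Newton term is positive semidefinite for this loss, so it misses the negative tail entirely.

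## 6 Discussion and Conclusion

A deep post-norm Transformer has a limiting Hessian at initialization, and the norm of that Hessian has infinite mean whenever $\ell$ is not constant. Conservation of length gives the parameter Jacobian tail exponent one. The Hessian is quadratic in that Jacobian to leading order, which halves the exponent. LayerNorm contributes the imaginary term $2\mathrm i|h_1|$ to the constants.

The limit is taken at fixed width. We have not quantified how $c_0$ and $\kappa$ depend on the width, and we expect wider models to need greater depth before the power law appears. The exact conservation law also uses the homogeneity of ReLU and the absence of a stabilizing constant in LayerNorm. Other activations, pre-norm blocks and trained weights are not covered.

## A Probabilistic Preliminaries

We use the following case of Goldie's implicit renewal theorem.

**Theorem 8** ([18, Lemma 2.2 and Theorem 2.3]). *Let $\alpha>0$ satisfy $\mathbb E\alpha=1$ and $\mathbb E[\alpha\log^+\alpha]<\infty$, with $\log\alpha$ non-arithmetic. Then $0<\mathbb E[\alpha\log\alpha]<\infty$. If $S\ge0$ is independent of $\alpha$ and the integral below converges absolutely, then*
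$$
\lim_{t\to\infty}t\,\mathbb P(S>t)=\frac1{\mathbb E[\alpha\log\alpha]}\int_0^\infty\big(\mathbb P(S>t)-\mathbb P(\alpha S>t)\big)\,dt .
$$

The next lemma collects elementary forms of Breiman's lemma and of the Stein–Taibleson–Weiss inequality.

**Lemma 9.** *All random variables below are nonnegative.*

*(a) Let $S,Y$ be independent, with $m=\sup_t t\,\mathbb P(S>t)<\infty$ and $\mathbb EY<\infty$. Then $t\,\mathbb P(SY>t)\le m\,\mathbb EY$. If $t\,\mathbb P(S>t)\to\kappa$, then $t\,\mathbb P(SY>t)\to\kappa\,\mathbb EY$.*

*(b) If $\mathbb P(Z_k>t)\le c_kt^{-1/2}$ for all $t>0$, then $\mathbb P(\sum_kZ_k>t)\le3t^{-1/2}\sum_kc_k$.*

*(c) If $\mathbb EZ^q<\infty$, then $t^q\,\mathbb P(Z>t)\to0$.*

*Proof.* For (a), condition on $Y$ and use dominated convergence. For (b), bound the probability by $\sum_k\mathbb P(Z_k>t)+t^{-1}\sum_k\mathbb E[Z_k;Z_k\le t]$, and note that $\mathbb E[Z_k;Z_k\le t]\le2c_k\sqrt t$. For (c), use $t^q\,\mathbb P(Z>t)\le\mathbb E[Z^q;Z>t]$. ∎

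**Lemma 10 (One block).** *For each $X\in\mathbb S^T$, the map $F$ is almost surely smooth near $(X,\theta)$. There are $O(n)$-invariant functions $\Gamma,\Upsilon\ge2$ of $(X,\theta)$ with the following properties, where derivatives are taken jointly in $(X,\theta)$.*

*(a) We have $\|F'\|\le\Gamma$, $\|F''\|\le\Gamma^2$ and $\Delta(F(X;\theta))\le\Gamma\Delta(X)$. Moreover, $\sup_X\mathbb E\Gamma^q<\infty$ for every $q<n$.*

*(b) If $|X'-X|\le1/\Upsilon$, then $F$ is smooth near $(X',\theta)$, and its first three derivatives at that point are bounded by $\Upsilon$. Moreover, $\sup_X\mathbb E\Upsilon^q<\infty$ for some $q>0$.*

*Proof.* Define
$$
\mu_1=\min\big(1,\min_i|\tilde y_i|\big),\qquad\mu_2=\min\big(1,\min_i|\tilde z_i|\big),\qquad\mu_3=\min\big(1,\min_{i,j}|(W_1y_i)_j|\big).
$$
Given $Q,K$, each $\tilde y_i$ is a unit vector plus an isotropic centered Gaussian, possibly zero. The same holds for $\tilde z_i$ given all weights except $W_2$. On the ball of radius $1/2$ about the origin, such a vector has density at most $\sup_{\sigma>0}(2\pi\sigma^2)^{-n/2}e^{-1/(8\sigma^2)}<\infty$. Successive conditioning gives $\sup_X\mathbb E(\mu_1\mu_2)^{-q}<\infty$ for $q<n$. Each $(W_1y_i)_j$ is Gaussian with a fixed positive variance, so $\sup_X\mathbb E\mu_3^{-1/2}<\infty$. All three quantities are thus almost surely positive, which gives smoothness.

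Softmax has bounded derivatives of each order. Away from the ReLU kinks, the derivatives of $(X,\theta)\mapsto\tilde y$ and $(y,\theta)\mapsto\tilde z$ are therefore bounded by polynomials in $|\theta|$. We also have
$$
\|\nu^{(j)}(a)\|\le C|a|^{-j},\qquad|\nu(a)-\nu(b)|\le\frac{2|a-b|}{|b|},\qquad|\tilde y_i-\tilde y_1|\le(1+2\|V\|)\Delta(X),
$$
and $y\mapsto\tilde z$ is $(1+\|W_1\|\|W_2\|)$-Lipschitz. By the chain rule and Hölder's inequality, (a) holds with $\Gamma=C(1+|\theta|)^C/(\mu_1\mu_2)$.

For (b), take $\Upsilon=C\big((1+|\theta|)/(\mu_1\mu_2\mu_3)\big)^C$ with $C$ large. On the stated ball, each $\tilde y_i$, $\tilde z_i$ and $(W_1y_i)_j$ changes by less than half its size, so the same derivative bounds apply. Hölder's inequality gives the moment bound. ∎

Below, $F_k,\Gamma_k,\Upsilon_k$ denote evaluations at block $k$. Since $n\ge2$, each $\Gamma_k$ has a uniformly bounded conditional moment of order $3/2$ given the past.

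## B Proofs of the Theorems

### B.1 Proof of Lemma 1

Almost surely the gates are locally constant. The intermediate normalizations only multiply by positive scalars, which gives the local formula.

Condition on $V$, and hence on $y$. Let $w_j^\top$ be the rows of $W_1$ and $w_j'$ the columns of $W_2$, so that
$$
W_2DW_1=\sum_j\mathbf 1\{\langle w_j,y\rangle>0\}\,w_j'w_j^\top .
$$
The flip $(w_j,w_j')\mapsto(-w_j,-w_j')$ preserves the law, fixes $w_j'w_j^\top$ and reverses the gate. Each gate is therefore a fair coin independent of $w_j'w_j^\top$.

It follows that $M$ has the law of $(I+W_2D'W_1)(I+V)$, where $D'$ is a diagonal matrix of independent fair coins, independent of the weights. This law does not involve the input and is invariant under conjugation. For each $D'$ the determinant is a nonzero polynomial in the weights, so $M$ is almost surely invertible. Applying this conditionally at each block shows that the $M_k$ are i.i.d. with this law. ∎

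### B.2 Proof of Theorem 2

Take an invertible $\Pi$, a subspace $E$ of dimension $j+1$ and a unit vector $x\in E$. The map $\nu\circ\Pi$ is a diffeomorphism from the unit sphere of $E$ onto the unit sphere of $\Pi E$. Let $w(\Pi,x,E)$ be its absolute Jacobian determinant at $x$. The two spheres have equal volume, so $w$ has average one over $x$.

Now let $\Pi$ have the law in Lemma 1. Conjugation invariance makes $\mathbb E\,w(\Pi,x,E)$ independent of $(x,E)$, so it equals one. For $x=x_0$ and $E=\mathrm{span}(x_0,v_1,\dots,v_j)$, this is the claim. ∎

We record a consequence. For a single-token block with output $x'$, put
$$
J^\lambda=P_{x'}(I+W_2DW_1)(I+\lambda V)P_x\,/\,|Mx| .
$$
Thus $J^1$ is the Jacobian of the block. Let $J^\lambda_{N,0}$ be the product of these matrices along the chain.

**Lemma 11.** *Let $T=1$ and fix $\lambda\in[0,1]$. Then*
$$
\mathbb E\|J^\lambda_{N,0}\|^{1/2}\le C\rho^N,\qquad\mathbb E\|\wedge^2J_{N,0}\|^{1/2}\le C\rho^N .
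$$
*For a unit vector $v\perp x$, the support of $|J^\lambda v|$ contains $(0,\infty)$.*

*Proof.* Take $W_2=0$ and $V=(b-1)xx^\top$ with $b>0$, and let $W_1x$ have no zero entry. Then $J^\lambda=P_x/b$. Continuity and the full support of the weights prove the support claim. They also show that the one-block area factor is not constant when $n\ge3$.

Given $(Vx,W_1,W_2)$, the vector $Vv$ is a centered Gaussian, and everything else in $J^\lambda v$ is fixed. Hence $\lambda\mapsto\mathbb E|J^\lambda v|$ is even and convex. It equals one at $\lambda=1$ by Theorem 2, so it is at most one on $[0,1]$. The strict Jensen inequality gives $\mathbb E|J^\lambda v|^{1/2}<1$. The same holds for the area factor, by Theorem 2 with $j=2$.

By isotropy, the successive length factors of a tangent vector are i.i.d., and so are the successive area factors of a tangent plane. Summing over an orthonormal tangent basis, or over pairs from it, bounds the operator norms. When $n=2$, we have $\wedge^2J_{N,0}=0$ for $N\ge1$. ∎

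### B.3 Proof of Theorem 3

*Step 1: the second derivative.* By Lemma 1, $\varphi_r=\ell\circ\Pi$ near $x$, and $\Pi$ is independent of $(x,v)$. Write
$$
\Pi x=az,\qquad\Pi v=bz+b'u,
$$
with $(z,u)$ orthonormal and $a,b'>0$. Then $\alpha=b'/a$. Define $\chi=b/b'$.

Since $\ell$ is homogeneous of degree zero, we have $\ell'(z)z=0$, $\ell''(z)[z,\cdot]=-\ell'(z)$ and $\ell''(z)[u,u]=h_2$. Therefore
$$
\varphi_r''(x)[v,v]=a^{-2}\ell''(z)[bz+b'u,\ bz+b'u]=\alpha^2(h_2-2\chi h_1).
$$
The map $(\Pi,x,v)\mapsto(O\Pi O^\top,Ox,Ov)$ preserves the law, fixes $(\alpha,\chi)$ and rotates $(z,u)$. So $(z,u)$ is uniform and independent of $(\alpha,\chi)$.

*Step 2: change of variables.* Condition on $\Pi$ and on $E=\mathrm{span}(x,v)$. Let $\sigma_1\ge\sigma_2$ be the singular values of $\Pi|_E$, and put $\omega=\sigma_2/\sigma_1$. In the singular bases,
$$
x=(\cos\vartheta,\sin\vartheta),\qquad v=\pm(-\sin\vartheta,\cos\vartheta),\qquad z=(\cos\beta,\sin\beta).
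$$
The angle $\vartheta$ and the sign are uniform and independent. Moreover $\tan\beta=\omega\tan\vartheta$, and $\alpha=d\beta/d\vartheta=\sigma_1\sigma_2/a^2$.

Under $\alpha\,d\mathbb P$, the triple $(\Pi,E,\pm)$ therefore keeps its law, and $\beta$ is uniform and independent of it. Since $ab=\langle\Pi x,\Pi v\rangle$ and $ab'=\sigma_1\sigma_2$,
$$
\chi=\mp\frac{(\sigma_1^2-\sigma_2^2)\sin\vartheta\cos\vartheta}{\sigma_1\sigma_2}=\mp\frac{(1-\omega^2)\sin\beta\cos\beta}{\sin^2\beta+\omega^2\cos^2\beta}.
$$
We have $\omega\le\alpha$, so $\omega\to0$ in probability by Lemma 11. Hence the weighted law of $\chi$ tends to that of $\cot\beta$, which is standard Cauchy.

*Step 3: the square root.* The bound $|\chi|\le|\cot\beta|$ makes $|\chi|^{1/2}$ uniformly integrable under the weighted laws. By Step 1 and the symmetry of the Cauchy law,
$$
\mathbb E\sqrt{\varphi_r''(x)[v,v]}=\mathbb E\Big[\alpha\sqrt{h_2-2\chi h_1}\Big]\longrightarrow\mathbb E\int_{\mathbb R}\frac{\sqrt{h_2+2|h_1|s}}{\pi(1+s^2)}\,ds .
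$$
The numerator is holomorphic in the upper half-plane, continuous up to the real axis, and $O(1+|s|^{1/2})$. The residue at $s=\mathrm i$ gives (3). ∎

### B.4 Proof of Theorem 4

*Step 1: collapsed inputs.* At a collapsed input, the attention matrix $\bar a$ is uniform over the visible positions, for all weights. An unmasked sequence contributes a projection to $\bar a$. A causal sequence of length $L$ contributes a triangular matrix with diagonal $1,\frac12,\dots,\frac1L$. So $\bar a$ is diagonalizable, with eigenvalues in $[0,1]$.

Variations of the attention weights have zero row sums and multiply identical tokens, so they drop out. The block Jacobian is thus $I_T\otimes J^0+\bar a\otimes(J^1-J^0)$. One fixed change of basis turns it into a direct sum of matrices $J^\lambda$. By Lemma 11, we can fix $r\ge1$ so that, at every collapsed input,
$$
\mathbb E\big(2\sqrt T\,\|J_{r,0}\|\big)^{1/2}\le\tfrac14 .\tag{5}
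$$

*Step 2: nearly collapsed inputs.* We claim that there is $\delta>0$ such that $\Delta(X_0)\le\delta$ implies
$$
\mathbb E\|J_{r,0}\|^{1/2}\le\tfrac12,\qquad\mathbb E\,\Delta(X_r)^{1/2}\le\tfrac12\Delta(X_0)^{1/2}.\tag{6}
$$
Otherwise, some non-collapsed inputs $X^{(j)}$ violating (6) converge to a collapsed $\bar X$. The $r$-block map $\Psi$ is almost surely $C^1$ near $\bar X$, so $\Psi'(X^{(j)})\to\Psi'(\bar X)$.

Compare $X^{(j)}$ with the collapsed input at its first token. That input lies within $\sqrt T\Delta(X^{(j)})$ of $X^{(j)}$ and has a collapsed image. Hence, almost surely,
$$
\limsup_j\frac{\Delta(\Psi(X^{(j)}))}{\Delta(X^{(j)})}\le2\sqrt T\,\|\Psi'(\bar X)\| .
$$
Both this ratio and $\|\Psi'(X^{(j)})\|$ are at most $\Gamma_1\cdots\Gamma_r$, whose mean is bounded uniformly in $j$. Their square roots are thus uniformly integrable. Taking expectations and using (5) gives a contradiction.

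*Step 3: reaching near-collapse.* Since $d_{ff}\ge n+1$, we can choose $W_1$ whose rows include the vertices of a regular simplex centered at the origin. Then $\mathbf 1^\top\mathrm{ReLU}(W_1y)\ge c$ on $\mathbb S$. Take $W_2=Re\mathbf 1^\top$, with $e\in\mathbb S$ and $R$ large. The normalized FFN sublayer then maps all of $\mathbb S$ to within distance less than $\delta/8$ of $e$.

This is an open condition on $(W_1,W_2)$, so it has some probability $\pi_0>0$. Applying it to block $r$ gives $\mathbb P(\Delta(X_r)\le\delta/4)\ge\pi_0$ for every input.

*Step 4: drift.* Put $\psi=\min(1,\sqrt{\Delta/\delta})$. Steps 2 and 3 give
$$
\mathbb E\psi(X_r)\le(1-\pi_0/2)\,\psi(X_0).\tag{7}
$$
Let $\xi=\|J_{r,0}\|^{1/2}$, and let $C_1$ bound $\mathbb E\xi$ over all inputs. By (6), $\mathbb E\xi\le\frac12+C_1\psi(X_0)$. For $\tau\in(0,1)$ we have $\xi^\tau\le1+\tau(\xi-1)$. With $b=1/(4C_1)$, it follows that
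$$
\begin{aligned}
\mathbb E\big[\xi^\tau(1+b\psi(X_r))\big]&\le1-\tfrac\tau2+\tau C_1\psi(X_0)+b\big((1-\tfrac{\pi_0}2)\psi(X_0)+\tau C_1\big)\\
&\le(1-\tfrac\tau4)\big(1+b\psi(X_0)\big),
\end{aligned}
$$
provided $\tau$ is small. Iterate this inequality and (7), using the Markov property and submultiplicativity of the norm. By Lemma 10, fewer than $r$ leftover blocks cost only a constant factor. Since $\Delta^{1/2}\le C\psi$, both claims follow with $p=\tau/2$. ∎

### B.5 Proof of Theorem 5

*Step 1: early blocks contribute little.* Let $A_{k,i}=\partial(X_{k-1},\theta_k)/\partial\theta_i$. Then $\|A_{i,i}\|=1$, and $\|A_{k,i}\|\le\|J_{k-1,i}\|\Gamma_i$ for $k>i$. For $i\le j\le N$, the chain rule gives
$$
\frac{\partial X_N}{\partial\theta_i}=J_{N,i}\,\partial_\theta F_i,\qquad\frac{\partial^2X_N}{\partial\theta_i\partial\theta_j}=\sum_{k=j}^NJ_{N,k}\,F_k''[A_{k,i},A_{k,j}].\tag{8}
$$
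Each term is bounded by a product of at most seven factors of the form $\|J\|$ or $\Gamma$. Its Jacobian factors together span at least $N-i-1$ blocks.

Put $q=p/7$. By Theorem 4 and Hölder's inequality, each term has $q$-th moment at most $C\rho^{N-i}$. The sum over $k$ is absorbed by increasing $\rho$. Since $\mathcal L'$ and $\mathcal L''$ are bounded on $\mathbb S^T$, the same estimate holds for block $i$ of $g_N$ and for blocks $(i,j)$ and $(j,i)$ of $H_N$.

Consequently, restricting $(g_N,H_N)$ to the last $r$ blocks causes an error with $q$-th moment at most $C\rho^r$. These estimates also hold for the stationary chain. There, the block norms of $B_0$, $\Xi_0$, $g_\infty$ and $H_\infty$ are almost surely summable. So (4) is well defined, and $H_\infty$ is a norm limit of finite symmetric matrices.

*Step 2: replacing the batch by one token.* Let $r=\lfloor\varepsilon N\rfloor$ for a small $\varepsilon>0$. At depth $N-2r$, replace all tokens by the first one. Run the remaining blocks with the same weights, and call the resulting single-token chain $\bar x_k$. Put
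$$
\Lambda=C\prod_{k=N-2r+1}^N(10\Upsilon_k)^3,
$$
evaluated along the original trajectory.

By Lemma 10(b) and induction, a perturbation of $X_{N-2r}$ of size at most $1/\Lambda$ stays inside each successive ball of smoothness. For such perturbations, the chain rule bounds by $\Lambda$ the first three derivatives of the loss in $X_{N-2r}$ and the last $2r$ weight blocks. Hence, if $\Lambda\sqrt T\Delta(X_{N-2r})\le1$, the replacement changes the gradient and the Hessian in those weights by at most $\Lambda\sqrt T\Delta(X_{N-2r})$ each.

For some $q'\in(0,1/2]$, Lemma 10(b) and Theorem 4 give
$$
\mathbb E\big(\Lambda\,\Delta(X_{N-2r})\big)^{q'}\le C^{r+1}\rho^{\,N-2r}.
$$
This is exponentially small in $N$ once $\varepsilon$ is small.

*Step 3: coupling with the stationary chain.* The density of $\nu(x+Vx)$ relative to the uniform law is bounded below by some $c>0$, uniformly in $x$. The FFN sublayer preserves the uniform law by isotropy. By Doeblin's argument, the law of $\bar x_{N-r}$ is within $(1-c)^r$ of uniform in total variation.

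Couple $\bar x_{N-r}$ maximally with a uniform point, and attach a stationary past to that point. Both can be done independently of the last $r$ blocks. When the two points agree, the two single-token gradients and Hessians agree on the last $r$ blocks.

Combining the three steps with Markov's inequality proves the theorem. ∎

### B.6 Proof of Theorem 6

We work with the stationary chain. In this proof, $s_1\ge s_2$ denote the top singular values of $B_0$.

*Step 1: the second singular value is integrable.* By (8), $s_1\le\sum_{i\le0}\|J_{0,i}\|\Gamma_i$. Lemma 11 then gives $\mathbb Es_1^{1/2}<\infty$.

Next, $s_1s_2$ is the supremum of $|B_0\zeta\wedge B_0\zeta'|$ over unit vectors $\zeta,\zeta'$. Expand both vectors by blocks. For $i\le j$, the contributions of blocks $i$ and $j$ both pass through $J_{0,j}$. Therefore
$$
s_1s_2\le2\sum_{i\le j\le0}\|\wedge^2J_{0,j}\|\;\Gamma_j^2\;\|A_{j,i}\| .
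$$
The three factors involve the blocks after $j$, block $j$ itself, and the blocks before $j$. Condition successively and apply Lemmas 10 and 11. The square root of each term has mean at most $C\rho^{|i|}$, so
$$
\mathbb Es_2\le\mathbb E(s_1s_2)^{1/2}<\infty.\tag{9}
$$

*Step 2: the tail of the first singular value.* With $G=\partial_\theta F_1$, we have
$$
B_1B_1^\top=J_{1,0}B_0B_0^\top J_{1,0}^\top+GG^\top .
$$
The value component of $G$ is $\delta V\mapsto P_{x_1}(I+W_2DW_1)\,\delta V\,x_0/|Mx_0|$. Almost surely it maps onto the tangent space at $x_1$, which contains the range of $J_{1,0}$. Hence $\|B_1\|>\|J_{1,0}B_0\|$. By stationarity, $s_1>0$ almost surely.

Choose $v$ uniformly among the top unit left singular vectors of $B_0$, independently of the future weights. Then
$$
B_0=s_1v\zeta^\top+R,\qquad|\zeta|=1,\qquad\|R\|=s_2.\tag{10}
$$
By (1), the triple $(s_1,Ox_0,Ov)$ has the law of $(s_1,x_0,v)$. So $(x_0,v)$ is a uniform orthonormal pair independent of $s_1$.

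Let $\alpha=|J_{1,0}v|$. By isotropy, it is independent of $s_1$. It has mean one by Theorem 2, a moment of order $3/2$ by Lemma 10, and a non-arithmetic logarithm by Lemma 11. From (10),
$$
\alpha s_1<\|B_1\|\le\alpha s_1+\Gamma_1(1+s_2).
$$
Since $\|B_1\|$ has the law of $s_1$, the integrand in Theorem 8 with $S=s_1$ equals $\mathbb P(\alpha s_1\le t<\|B_1\|)\ge0$. Its integral is $\mathbb E(\|B_1\|-\alpha s_1)$, which is positive, and finite by (9). Therefore
$$
t\,\mathbb P(s_1>t)\to\kappa:=\frac{\mathbb E(\|B_1\|-\alpha s_1)}{\mathbb E[\alpha\log\alpha]}\in(0,\infty).\tag{11}
$$
This constant involves only the single-token network, and not the loss.

*Step 3: the gradient.* By (10), $|g_\infty|$ differs from $s_1|\ell'(x_0)v|$ by at most $Cs_2$. This error has tail $o(1/t)$ by (9) and Lemma 9(c). The factor $\ell'(x_0)v$ is independent of $s_1$ and has the law of $h_1$. Lemma 9(a) and (11) give the first limit.

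*Step 4: a tail bound for $\Xi_0$.* Grouping (8) by $k$ gives
$$
\|\Xi_0\|\le\sum_{k\le0}Z_k,\qquad Z_k=\|J_{0,k}\|\,\Gamma_k^2\,(1+\|B_{k-1}\|)^2 .
$$
By isotropy, $\|J_{0,k}\|^{1/2}\Gamma_k$ is independent of $\|B_{k-1}\|$, and its mean is at most $C\rho^{|k|}$. Applying (11) and Lemma 9(a) to $\sqrt{Z_k}$ gives $\mathbb P(Z_k>t)\le C\rho^{|k|}t^{-1/2}$. Lemma 9(b) then yields
$$
\mathbb P(\|\Xi_0\|>t)\le Ct^{-1/2}\qquad\text{for all }t>0.\tag{12}
$$

*Step 5: a rank-one approximation.* Fix $r\ge1$. By stationarity, we may place the output at time $r$. Let $\Phi(x_0,\theta_1,\dots,\theta_r)=\ell(x_r)$, and let $\varphi_r$ be its restriction to the first argument. The chain rule gives
$$
H_\infty=\Phi''[B_0\oplus I,\ B_0\oplus I]+\varphi_r'(x_0)\,\Xi_0,\qquad\|\Phi''\|\le C_r(\Gamma_1\cdots\Gamma_r)^2,
$$
where $C_r$ may depend on $r$. Insert (10) and write $Y_r=\varphi_r''(x_0)[v,v]$. Then
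$$
H_\infty=s_1^2\,Y_r\,\zeta\zeta^\top+R_1+R_2,\tag{13}
$$
with
$$
\|R_1\|\le3C_r(\Gamma_1\cdots\Gamma_r)^2(1+s_1)(1+s_2),\qquad\|R_2\|\le C\|J_{r,0}\|\,\|\Xi_0\| .
$$
Step 1 gives $\mathbb E\|R_1\|^{1/2}<\infty$, so $\|R_1\|$ has tail $o(t^{-1/2})$. The norm $\|J_{r,0}\|$ is independent of $\|\Xi_0\|$ by isotropy. By (12), Lemma 9(a) and Lemma 11,
$$
\limsup_{t\to\infty}\sqrt t\;\mathbb P(\|R_1+R_2\|>t)\le C\rho^r,\tag{14}
$$
where $C$ does not depend on $r$.

*Step 6: the eigenvalues.* The variable $Y_r$ is independent of $s_1$. Lemma 9(a) and (11) give
$$
\sqrt t\;\mathbb P(\pm s_1^2Y_r>t)\to\kappa\,m_r^\pm,\qquad m_r^\pm=\mathbb E\max(\pm Y_r,0)^{1/2}.
$$
By (13), $\lambda_{\max}(\pm H_\infty)$ differs from $\max(\pm s_1^2Y_r,0)$ by at most $\|R_1+R_2\|$. Fix $\varepsilon\in(0,1)$ and split according to whether this error exceeds $\varepsilon t$. By (14), every limit point of $\sqrt t\,\mathbb P(\lambda_{\max}(\pm H_\infty)>t)$ lies in the interval
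$$
\left[\frac{\kappa m_r^\pm}{\sqrt{1+\varepsilon}}-\frac{C\rho^r}{\sqrt\varepsilon},\ \ \frac{\kappa m_r^\pm}{\sqrt{1-\varepsilon}}+\frac{C\rho^r}{\sqrt\varepsilon}\right].
$$
Theorem 3 says that $m_r^++\mathrm i\,m_r^-\to\mathbb E\sqrt{h_2+2\mathrm i|h_1|}$. Letting $r\to\infty$ and then $\varepsilon\to0$ proves the second and third limits. The fourth follows from $s_2(H_\infty)\le\|R_1+R_2\|$ and (14), again by letting $r\to\infty$.

Finally, the real and imaginary parts of $\sqrt{h_2+2\mathrm i|h_1|}$ are nonnegative, and both are positive when $h_1\ne0$. If $\ell$ is not constant on the connected sphere $\mathbb S$, this event has positive probability. ∎

### B.7 Proof of Corollary 7

In the coupling of Theorem 5, each of the four quantities in Theorem 6 differs from its finite-depth version by at most one, outside an event of probability $Ce^{-c_0N}=o(1/t_N)$. The four limits therefore transfer. Tightness follows from the same coupling. For the mean, take $t_N=e^{c_0N/2}$. For large $N$,
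$$
\mathbb E\|H_N\|\ge t_N\,\mathbb P\big(\lambda_{\max}(H_N)>t_N\big)\ge c\sqrt{t_N}=c\,e^{c_0N/4}.\qquad∎
$$
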